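# One Logarithm per Bandwidth: Sharp Limits for Total-Variation Certificates from Gaussian Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A drift audit bounds the total-variation (TV) distance between two laws from noisy values of their drifting field. We determine how good such an audit can be for the Gaussian kernel and mixtures of $m$ separated Gaussians in fixed dimension $d$. With $L$ bandwidths and the best basis, probes and decision rule, certifying distance $\eta$ requires field accuracy $\exp\{-\Theta(m^{1/(dL)}+\log(m/\eta))\}$, uniformly in $L$. Polynomial accuracy therefore takes $(1+o(1))\log m/(d\log\log m)$ bandwidths. The form of the certificate also matters. The smallest-singular-value certificate of Andersson and Molén has best constant $\exp\Theta(m^{2/d})$. A bound proportional to a power $\alpha\in(1/2,1]$ of the drift has best constant $\exp\Theta(m^{1/d})$, however many bandwidths are used. At $\alpha=1/2$ the constant drops to $\exp\Theta(m^{1/(dL)}+\log m)$. For arbitrary laws on a cube, the best Wasserstein guarantee from $L$ fields of size $\varepsilon$ has order $(\log(1/\varepsilon))^{-L}$. The lower bounds concern audits that know the field up to an error radius, not procedures that inspect the samples.

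## 1 Introduction

A drifting model moves generated samples along a vector field that compares the data law $p$ with the model law $q$ (Deng et al., 2026). Andersson and Molén (2026) turned this field into an audit. If $p$ and $q$ have coefficient vectors $a$ and $b$ in a basis of $m$ densities, the unnormalized field at finitely many probes equals $M(a\wedge b)$ for a known matrix $M$. Their TV bound is proportional to the observed field plus an error radius, divided by $\sigma_{\min}(M)$.

That analysis leaves open how large the denominator can be. Its authors suggest better probe designs, restriction to feasible mismatches, and direct inference on $a-b$ as possible improvements. We ask how much all such refinements can gain.

We answer this for their benchmark, the Gaussian kernel with a Gaussian basis, and we allow the audit $L$ bandwidths instead of one. Let $\varepsilon^*_\eta(m,L)$ be the field size below which the best measurement system forces $\mathrm{TV}(p,q)<\eta$. Our main result is

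$$
\log\frac1{\varepsilon^*_\eta(m,L)}\;\asymp_d\; m^{1/(dL)}+\log\frac m\eta . \tag{1}
$$

The reason is that a Gaussian field has two blind regions. At variance $t$ and accuracy $e^{-E}$, it cannot compare masses much farther apart than $\sqrt{Et}$, and it cannot resolve detail much finer than $\sqrt{t/E}$. One bandwidth thus covers a range of lengths of ratio about $E$. We show that $L$ bandwidths cover a ratio of about $E^L$, and that no placement of the means does better.

The proof has three steps. Theorem 4.3 finds two distant mixtures that are nearly invisible to all $L$ bandwidths. Theorem 5.6 gives a matching certificate. Theorem 6.1 combines them. We obtain three results.

1. **The optimal accuracy.** The lower bound in (1) holds for every separated basis and for all probes at once. The upper bound holds on a grid with at most $L\binom m2$ probes, has explicit constants, and needs no lower bound on the mixture weights.

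2. **A threshold at the square root.** Extra bandwidths do not improve the exponential order of any bound $\mathrm{TV}\le K\|\mathrm{drift}\|^\alpha$ with $\alpha>1/2$. This covers every certificate that divides by an observability margin, including the feasible margin. The full gain appears at $\alpha=1/2$.

3. **A sharp rate without a basis.** For all Borel laws on a cube, including singular ones, each bandwidth improves the best Wasserstein guarantee by one factor of $\log(1/\varepsilon)$.

The rates are for fixed $d$, and we have not optimized the constants in the exponents. We make no claim about training dynamics or the Laplace kernel.

## 2 Related Work

**Stability of drifting fields.** The normalized Gaussian drift is a difference of smoothed scores (Weber, 2023; Turan et al., 2026). Turan et al. find an exponential high-frequency slowdown in the linearized dynamics and propose annealing the bandwidth. Lee and Chun (2026) prove identifiability and an explicit stability inequality for a fixed Gaussian or Matérn kernel. Stéphanovitch and Aamari (2026) prove that the flow with one Gaussian bandwidth can converge logarithmically slowly, whereas a continuum of bandwidths gives local exponential convergence. They note that a finite set of scales does not inherit this guarantee. Our question is static, and we answer it globally for every finite number of scales.

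| Work | Bandwidths | Laws | Conclusion |
|---|---|---|---|
| Andersson and Molén | one | finite basis | TV bound conditional on $\sigma_{\min}(M)$ |
| Lee and Chun | one | Borel laws | identifiability and a stability inequality |
| Stéphanovitch and Aamari | one, or a continuum | smooth positive densities | convergence rates of the flow |
| This paper | any finite number | Gaussian mixtures, or laws on a cube | matching bounds on certification |

**Scores and multimodality.** Scores are insensitive to the weights of isolated components (Song and Ermon, 2019; Wenliang and Kanagawa, 2020). Koehler et al. (2022) relate this to isoperimetry. Dennehy et al. (2026) show for two-component mixtures that intermediate noise levels restore sensitivity. Xun and Price (2026) bound from below the number of noise levels needed for sampling in high dimension, by a different mechanism.

**Moment matching and deconvolution.** Exponentially close Gaussian mixtures are a standard source of lower bounds (Anderson et al., 2014; Wu and Yang, 2020). Our mixtures are instead far apart in TV, and only their drift is small. Testing against a band-limited sign pattern is the dual-certificate idea of super-resolution (Candès and Fernandez-Granda, 2014). Inverse bounds for separated Gaussian translates go back to Narcowich and Ward (1991), and measuring difficulty by a modulus of continuity follows optimal recovery (Donoho, 1994). The new steps are the multiscale construction of Theorem 4.3, the example of Theorem 4.5, and the passage between adjacent bandwidths in Section 5.

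## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|F\|_\infty=\sup_x|F(x)|$, and $\|\rho\|_1$ for the total mass of $|\rho|$. Put $G_t(x)=e^{-|x|^2/(2t)}$ and $\varphi_t=(2\pi t)^{-d/2}G_t$. Subscripts on $\asymp$ and $O$ list the parameters on which the constants depend.

### 3.1 Gaussian bases

Fix $m\ge2$, $\sigma>0$ and distinct means $\theta_1,\dots,\theta_m\in\mathbb R^d$. Let $\phi_i=\varphi_{\sigma^2}(\cdot-\theta_i)$ and $r=\binom m2$. The model class consists of the mixtures

$$p=\sum_ia_i\phi_i,\qquad q=\sum_ib_i\phi_i,$$

where $a$ and $b$ are probability vectors. Their mixing measures are $\mu=\sum_ia_i\delta_{\theta_i}$ and $\nu=\sum_ib_i\delta_{\theta_i}$.

The basis is *separated* if its means are at mutual distance at least $\Delta\ge4\sqrt d\,\sigma$. The open balls $B_i$ of radius $\Delta/2$ about the means are then disjoint. By Markov's inequality, $B_i$ carries at least $3/4$ of the mass of $\phi_i$. Integrating $\sum_i\operatorname{sgn}(a_i-b_i)1_{B_i}$ against $p-q$ gives the first inequality in

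$$\tfrac14\|a-b\|_1\le \mathrm{TV}(p,q)\le\tfrac12\|a-b\|_1. \tag{2}$$

The second is the triangle inequality.

### 3.2 Designs and certificates

The Gaussian drift numerator at bandwidth $\tau>0$ is

$$V^\tau_{p,q}(x)=\iint e^{-(|x-y|^2+|x-z|^2)/\tau}(y-z)\,p(dy)\,q(dz).$$

It is bilinear and antisymmetric in $(p,q)$. Its integrand has norm at most $\sqrt{\tau/e}$ (Andersson and Molén, 2026, Lemma 3.2). We use the scaled field $v^\tau_{p,q}=V^\tau_{p,q}/\sqrt{\tau/e}$, whose integrand has norm at most one.

A *design* is a finite list $X=((x_\ell,\tau_\ell))_{\ell\le N}$. It observes

$$v_X(p,q)=\big(v^{\tau_\ell}_{p,q}(x_\ell)\big)_{\ell\le N},\qquad\text{with norm}\qquad \|v\|_X^2=\frac1N\sum_\ell|v_\ell|^2 .$$

Thus $\|v_X(p,q)\|_X\le1$.

**Definition 3.1 (Cost of certification).** For a separated basis, a design $X$, $0<\eta\le1/2$ and $0<\alpha\le1$, set

$$
\varepsilon_\eta=\min_{\mathrm{TV}(p,q)\ge\eta}\|v_X(p,q)\|_X,\qquad
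K_\alpha=\sup_{p\ne q}\frac{\mathrm{TV}(p,q)}{\|v_X(p,q)\|_X^\alpha},
$$

$$
K_{\rm amb}^{-1}=\min_{c\in\mathbb R^r,\ |c|=1}\Big\|\sum_{i<j}c_{ij}\,v_X(\phi_i,\phi_j)\Big\|_X .
$$

Let $\varepsilon_\eta^*(m,L)$ be the supremum of $\varepsilon_\eta$, and $K^*_\alpha(m,L)$ the infimum of $K_\alpha$, over separated bases of size $m$ and designs with at most $L$ distinct bandwidths. Let $K^*_{\rm amb}(m)$ be the corresponding infimum of $K_{\rm amb}$ for one bandwidth.

For one bandwidth, $K_{\rm amb}=\sqrt{N\tau/e}/\sigma_{\min}(M)$. Replacing $\sigma_{\min}$ by the feasible margin of Andersson and Molén (2026, Section 4.5) gives $K_1$ up to a factor $4m$. This follows from (2) and $\|a-b\|_1/m\le|a\wedge b|\le\|a-b\|_1$, where the first inequality comes from their Lemma 4.3.

**Remark 3.2 (Arbitrary decision rules).** An *audit at radius* $\varepsilon$ is any function $U$ such that $\mathrm{TV}(p,q)\le U(\hat v)$ whenever $\|\hat v-v_X(p,q)\|_X\le\varepsilon$. This is the information about the field used in Theorem 5.1 of Andersson and Molén.

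If $\varepsilon\ge\varepsilon_\eta$, every audit has $U(0)\ge\eta$, so even an observed field of zero fails to certify. If $2\varepsilon<\varepsilon_\eta$, the smallest audit has $U(\hat v)<\eta$ for every observation compatible with $p=q$. Hence $\varepsilon_\eta$ is the required accuracy up to a factor two.

### 3.3 Reduction to mixing measures

For $t>0$ define

$$
f_t(x,y,z)=\frac{y-z}{\sqrt t}\,G_t(x-y)G_t(x-z)=\frac{y-z}{\sqrt t}\,e^{-|y-z|^2/(4t)}\,e^{-|x-(y+z)/2|^2/t}, \tag{3}
$$

and let $F_t[\mu,\nu](x)=\iint f_t(x,y,z)\,\mu(dy)\nu(dz)$. The second form gives

$$|f_t(x,y,z)|\le\min\{1,\;2e^{-|y-z|^2/(8t)}\}. \tag{4}$$

Completing the square, as in Lemma D.3 of Andersson and Molén, yields

$$
v^\tau_{p,q}=\chi\,F_t[\mu,\nu],\qquad t=\sigma^2+\frac\tau2,\qquad \chi=\sqrt{\frac e2}\Big(1-\frac{\sigma^2}t\Big)^{d+1/2}. \tag{5}
$$

Always $\chi\le6/5$. If $t\ge16d\sigma^2$, Bernoulli's inequality gives $\chi\ge\frac{29}{32}\sqrt{e/2}>1$. Identity (5) also holds for $\sigma=0$ and arbitrary laws $p=\mu$, $q=\nu$.

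## 4 Blind Pairs

### 4.1 Cancellation at one bandwidth

**Lemma 4.1 (Taylor remainder).** Let $\Psi$ be entire on $\mathbb C^d$, and let $\Pi$ be its Taylor polynomial of degree $k$ at $y_0$. If $\beta>1$ and $|\Psi(y_0+\zeta(y-y_0))|\le A$ for $|\zeta|=\beta$, then $|\Psi(y)-\Pi(y)|\le A\beta^{-k}/(\beta-1)$.

*Proof.* By Cauchy's estimate, the coefficient of $\zeta^j$ has modulus at most $A\beta^{-j}$. Sum over $j>k$. ∎

For real $x,z$ and a real unit vector $u$, the function $\Psi(y)=\langle u,f_t(x,y,z)\rangle$ extends to an entire function. Since $|x-y|^2+|x-z|^2\ge|y-z|^2/2$, for real $y,y'$ we have

$$
|\Psi(y+iy')|\le\frac{|y+iy'-z|}{\sqrt t}\exp\Big(-\frac{|y-z|^2}{4t}+\frac{|y'|^2}{2t}\Big). \tag{6}
$$

**Lemma 4.2 (Moment matching).** Every finite set of more than $(k+1)^d$ points carries probability measures $\mu,\nu$ with disjoint supports and equal moments up to total degree $k$. If the set lies in a closed ball of radius $R$, then for all $t>0$,

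$$\|F_t[\mu,\nu]\|_\infty\le3e^{8R^2/t-k}.$$

*Proof.* The polynomials of degree at most $k$ form a space of dimension at most $(k+1)^d$. Some nonzero signed measure on the set therefore annihilates them. It has total mass zero, so its normalized positive and negative parts give $\mu$ and $\nu$.

With $s=|y'|/\sqrt t$, the right side of (6) is at most $(1+s)e^{s^2/2}\le2e^{s^2}$. Apply Lemma 4.1 at the center of the ball with $\beta=e$ and $A=2e^{8R^2/t}$. It gives $|\Psi-\Pi|\le\frac32e^{8R^2/t-k}$ on the ball. Hence $|\int\Psi\,d(\mu-\nu)|\le3e^{8R^2/t-k}$ for all $x,z,u$. Antisymmetry gives $F_t[\mu,\nu]=F_t[\mu-\nu,\nu]$, which proves the bound. ∎

### 4.2 Cancellation at all bandwidths of a design

**Theorem 4.3 (Blind pair in every basis).** For any $m\ge2$ distinct means, any $\sigma\ge0$ and any bandwidths $\tau_1,\dots,\tau_L$, there are probability vectors $a,b$ with disjoint supports such that

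$$\max_{j\le L}\|v^{\tau_j}_{p,q}\|_\infty\le10\exp\big(-m^{1/(dL)}/66\big).$$

If the basis is separated, then $\mathrm{TV}(p,q)\ge1/2$.

*Proof.* Put $\xi=m^{1/(dL)}/66$. If $\xi\le1$, any two components will do. Otherwise let $E=\lceil\xi\rceil-1\ge1$ and $B=(66E)^d$, so that $m>B^L$.

Order the variances in (5) as $t_1\le\dots\le t_L$. Set $R_0=0$ and $R_j=\sqrt{8Et_j}$. Since $E\ge\xi-1$ and $\frac65\cdot3e<10$, it suffices to arrange $\|F_{t_i}[\mu,\nu]\|_\infty\le3e^{-E}$ for every $i$.

If two means are more than $R_L$ apart, their point masses work by (4). Otherwise a closed ball of radius $R_L$ contains more than $B^L$ means. Let $j$ be the least index for which some closed ball of radius $R_j$ contains more than $B^j$ means. The means are distinct, so $j\ge1$.

Among the means in this ball, choose a maximal set $S$ with mutual distances greater than $R_{j-1}$. The closed balls of radius $R_{j-1}$ about the points of $S$ cover those means. Each contains at most $B^{j-1}$ means, by the minimality of $j$. Therefore $|S|>B\ge(65E+1)^d$.

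Apply Lemma 4.2 to $S$ with $k=65E$. There are two cases.

- For $i\ge j$, we have $8R_j^2/t_i\le64E$, so $\|F_{t_i}[\mu,\nu]\|_\infty\le3e^{-E}$.
- For $i<j$, the supports of $\mu$ and $\nu$ are more than $R_i$ apart, so (4) gives $\|F_{t_i}[\mu,\nu]\|_\infty\le2e^{-E}$.

The TV statement follows from (2). ∎

**Remark 4.4 (Adaptive designs).** Suppose a deterministic procedure chooses its probes and at most $L$ bandwidths in response to earlier readings. Answer every query with zero, and apply the theorem to the bandwidths it selects. If each reading may err by the stated amount, the transcript is compatible both with $p=q$ and with a blind pair.

### 4.3 The square-root obstruction

The next pair is independent of the design. One heavy component hides a discrepancy among many light ones.

**Theorem 4.5 (Quadratically small drift at every bandwidth).** Every separated basis with $m>2(16d)^d$ contains mixtures $p,q$ such that, for some $0<w\le4\cdot2^{-m^{1/d}/(32d)}$,

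$$\mathrm{TV}(p,q)\ge\frac w2,\qquad \sup_{\tau>0}\|v^\tau_{p,q}\|_\infty\le9w^2 .$$

*Proof.* Let $D$ be the diameter of the set of means. Each mean is at distance at least $D/2$ from one end of a diametral pair. After relabeling, at least $m/2$ means are this far from $\theta_1$.

All means lie in a cube of side $D$. Divide it into $(16d)^d$ equal cubes. One of them contains a set $S$ of at least $m/(2(16d)^d)$ of the distant means, and $S$ has diameter at most $D/16$. Let $k\ge0$ be the largest integer with $(k+1)^d<|S|$. Then $k+2\ge m^{1/d}/(32d)$. Put $w=2^{-k}$, and take $\mu',\nu'$ on $S$ from Lemma 4.2.

Fix $y_0\in S$ and use (6) with $z=\theta_1$. For $y\in S$ and $|\zeta|=2$, the point $y_0+\zeta(y-y_0)$ lies within $9D/8$ of $\theta_1$. Its real part is at least $3D/8$ from $\theta_1$, and its imaginary part has norm at most $D/8$. At this point, writing $s=D/\sqrt t$,

$$|\Psi|\le\tfrac98\,s\,e^{-7s^2/256}\le3 .$$

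Lemma 4.1 with $\beta=2$ now gives $\|F_t[\mu'-\nu',\delta_{\theta_1}]\|_\infty\le6w$ for every $t$.

Set $\mu=(1-w)\delta_{\theta_1}+w\mu'$ and $\nu=(1-w)\delta_{\theta_1}+w\nu'$. Then

$$F_t[\mu,\nu]=w(1-w)F_t[\mu'-\nu',\delta_{\theta_1}]+w^2F_t[\mu',\nu'],$$

which has norm at most $7w^2$. Also $\|a-b\|_1=2w$. Apply (5) and (2). ∎

### 4.4 A polynomial floor

**Lemma 4.6 (Random signs).** For every basis and design, there are probability vectors $a,b$ with disjoint supports and $\|v_X(p,q)\|_X\le4/\sqrt m$.

*Proof.* Let $k=\lfloor m/2\rfloor$. Independently for each $i\le k$, give one of $\phi_{2i-1},\phi_{2i}$ to $p$ and the other to $q$, uniformly at random, each with weight $1/k$. The average $\bar p=(p+q)/2$ is not random. For independent uniform signs $s_i$,

$$v_X(p,q)=v_X(p-q,\bar p)=\frac1k\sum_{i\le k}s_i\,v_X(\phi_{2i-1}-\phi_{2i},\bar p).$$

Its expected squared norm is at most $4/k\le16/m$. ∎

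## 5 Multi-Bandwidth Certification

Let $\mu,\nu$ be compactly supported probability measures, and abbreviate $F_t=F_t[\mu,\nu]$. Define

$$
\bar\mu=\frac{\mu+\nu}2,\qquad h_0=\frac{d(\mu-\nu)}{d(\mu+\nu)},\qquad Z_t=G_t*\bar\mu,\qquad h_t=\frac{G_t*(h_0\bar\mu)}{Z_t}.
$$

We may take $|h_t|\le1$ everywhere, for all $t\ge0$. Moreover $\int h_0\,d\bar\mu=0$ and $\int|h_0|\,d\bar\mu=\frac12\|\mu-\nu\|_1$.

With $P=G_t*\mu$ and $Q=G_t*\nu$, we have $h_t=(P-Q)/(P+Q)$ and $Q\nabla P-P\nabla Q=F_t/\sqrt t$. Therefore

$$\nabla h_t=\frac{F_t}{2\sqrt t\,Z_t^2}. \tag{7}$$

We will show that $h_t$ changes little from one bandwidth to the next and is nearly constant at the largest. Write $\operatorname{osc}_RH(y)=\sup_{|x-y|<R}|H(x)-H(y)|$.

### 5.1 What one bandwidth controls

**Lemma 5.1 (Square-root oscillation bound).** Suppose $\|F_t\|_\infty\le\varepsilon$, and the support of $\bar\mu$ is covered by $J$ compact convex sets of diameter at most $\sqrt t$. Then, for every $R>0$,

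$$\big\|G_t*\big((h_0-h_t)\bar\mu\big)\big\|_\infty\le2J\sqrt\varepsilon, \tag{8}$$

$$\int\operatorname{osc}_Rh_t\,d\bar\mu\le6J\,e^{R^2/t}\sqrt\varepsilon. \tag{9}$$

*Proof.* Write $\bar\mu$ as a sum of at most $J$ nonzero positive measures, each carried by one covering set. Let $\gamma$ be one of them, carried by $C$, and put $Z=G_t*\gamma\le Z_t$. We claim that

$$Z(x)\,|h_t(x)-h_t(y)|\le2\sqrt\varepsilon\qquad(x\in\mathbb R^d,\ y\in C). \tag{10}$$

Let $x_0$ be the point of $C$ nearest to $x$. For $x'\in[x,x_0]$ and $z\in C$, convexity gives $\langle x-x',x'-z\rangle\ge0$. Thus $|x-z|^2\ge|x-x'|^2+|x'-z|^2$, and

$$Z(x')\ge e^{|x-x'|^2/(2t)}Z(x).$$

For $x'\in C$, we have $Z(x')\ge e^{-1/2}\|\gamma\|_1\ge e^{-1/2}Z(x)$. Integrating (7) from $x$ to $x_0$, and then from $x_0$ to $y$, gives

$$
|h_t(x)-h_t(y)|\le\frac{\varepsilon}{2\sqrt t\,Z(x)^2}\Big(\int_0^\infty e^{-s^2/t}ds+e\sqrt t\Big)\le\frac{2\varepsilon}{Z(x)^2}.
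$$

The left side is also at most $2$. The geometric mean of the two bounds is (10).

By the definition of $h_t$,

$$G_t*\big((h_0-h_t)\bar\mu\big)(x)=\int G_t(x-y)\big(h_t(x)-h_t(y)\big)\,\bar\mu(dy).$$

Each $\gamma$ contributes at most $2\sqrt\varepsilon$ by (10), which proves (8).

If $y\in C$ and $|x-y|\le R$, then

$$Z(x)\ge\|\gamma\|_1e^{-(R+\sqrt t)^2/(2t)}\ge\|\gamma\|_1e^{-1-R^2/t}.$$

Hence (10) gives $\int\operatorname{osc}_Rh_t\,d\gamma\le2e^{1+R^2/t}\sqrt\varepsilon$. Summing over $\gamma$ proves (9). ∎

### 5.2 Deconvolution of a slowly varying density

**Lemma 5.2 (Band-limited averaging).** For $R>0$ there is an even probability density $\psi_R$ on $\mathbb R^d$ with $\int|y|^2\psi_R(y)\,dy=R^2/4$ and the following property. For every $T>0$,

$$\psi_R=\psi_{R,T}*\varphi_T\qquad\text{for some }\psi_{R,T}\text{ with }\|\psi_{R,T}\|_1\le e^{20d^2T/R^2}.$$

This classical construction is given in Appendix B.1. In the next lemma the measure $\gamma$ may be arbitrarily rough. Only the density $H$ has to vary slowly.

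**Lemma 5.3 (Deconvolution with an oscillation error).** Let $\gamma$ be a finite positive measure whose support has diameter at most $D$. For bounded Borel $H:\mathbb R^d\to\mathbb R$, $0<R\le D$ and $T>0$,

$$
\int|H|\,d\gamma\le2(3D)^de^{20d^2T/R^2}\|\varphi_T*(H\gamma)\|_\infty+4\int\operatorname{osc}_RH\,d\gamma. \tag{11}
$$

In particular, if $\Delta\le D$ and a signed measure $\rho$ is carried by points at mutual distances in $[\Delta,D]$, then

$$\|\rho\|_1\le2(3D)^de^{80d^2T/\Delta^2}\|\varphi_T*\rho\|_\infty. \tag{12}$$

*Proof.* A cube of side $3D$ contains the $R$-neighborhood of the support. Let $g=\operatorname{sgn}H$ on this cube and $g=0$ elsewhere. For $y$ in the support and $|x-y|<R$,

$$H(y)g(x)\ge|H(x)|-|H(x)-H(y)|\ge|H(y)|-2\operatorname{osc}_RH(y).$$

For other $x$, we have $H(y)g(x)\ge-|H(y)|$. By Markov's inequality, $\psi_R$ puts mass at least $3/4$ on the open ball of radius $R$. Consequently

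$$H(y)\,(g*\psi_R)(y)\ge\tfrac12|H(y)|-2\operatorname{osc}_RH(y).$$

The $\gamma$-integral of the left side equals

$$\int(g*\psi_{R,T})\,\big(\varphi_T*(H\gamma)\big)\,dx\le\|g\|_1\|\psi_{R,T}\|_1\|\varphi_T*(H\gamma)\|_\infty .$$

This proves (11). For (12), take counting measure for $\gamma$ and $R=\Delta/2$. Let $H=\rho(\{y\})$ on the open ball of radius $R$ about each point $y$, and $H=0$ elsewhere. The oscillation term then vanishes. ∎

### 5.3 Passing between bandwidths

Given $0<\Delta\le D$ and $L\ge1$, set

$$\Lambda=D/\Delta,\qquad\kappa=\Lambda^{1/L},\qquad t_j=\kappa^{2j-1}\Delta^2\quad(1\le j\le L). \tag{13}$$

**Proposition 5.4 (Bandwidth ladder).** Suppose the support of $\bar\mu$ has diameter at most $D$ and is covered by $J$ compact convex sets of diameter at most $\Delta$. Suppose $\|F_{t_j}\|_\infty\le\varepsilon$ for every $j$, and put $\rho_j=(h_0-h_{t_j})\bar\mu$. Then

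$$(3D)^d\|\varphi_T*\rho_j\|_\infty\le2J(2\Lambda)^d\sqrt\varepsilon\qquad(T\ge t_j), \tag{14}$$

and there is a constant $\lambda$ such that

$$\int|h_{t_1}-\lambda|\,d\bar\mu\le9LJ(2\Lambda)^de^{20d^2\kappa}\sqrt\varepsilon. \tag{15}$$

*Proof.* Since $t_j\ge\Delta^2$, Lemma 5.1 applies at every $t_j$. For $T=t_j$, inequality (14) follows from (8) and $3/\sqrt{2\pi}\le2$. Further Gaussian convolution does not increase the supremum norm, which gives (14) for $T>t_j$.

For $j<L$, let $H=h_{t_j}-h_{t_{j+1}}$ and $R=\kappa^j\Delta\le D$. Then

$$H\bar\mu=\rho_{j+1}-\rho_j,\qquad \frac{R^2}{t_j}=\frac{t_{j+1}}{R^2}=\kappa.$$

Apply (11) with $\gamma=\bar\mu$ and $T=t_{j+1}$. Bound its first term by (14) and its second by (9), each at both bandwidths. This gives

$$
\int|h_{t_j}-h_{t_{j+1}}|\,d\bar\mu\le\big(8(2\Lambda)^de^{20d^2\kappa}+48e^\kappa\big)J\sqrt\varepsilon\le9J(2\Lambda)^de^{20d^2\kappa}\sqrt\varepsilon .
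$$

Let $\lambda$ be the value of $h_{t_L}$ at any point of the support. Since $h_{t_L}$ is continuous and $D^2/t_L=\kappa$, inequality (9) with $R=D$ gives $\int|h_{t_L}-\lambda|\,d\bar\mu\le6Je^\kappa\sqrt\varepsilon$. Adding these $L$ bounds proves (15). ∎

Each step uses only the two adjacent fields. The errors therefore add along the ladder, which makes the final rate uniform in $L$.

### 5.4 The finite-probe certificate

**Lemma 5.5 (Maximum-volume probes).** Let $\mathcal G$ be a nonzero space of continuous maps $\mathbb R^d\to\mathbb R^d$ vanishing at infinity, of dimension at most $r$. There are at most $r$ points $x_\ell$ such that $\|g\|_\infty\le\sum_\ell|g(x_\ell)|$ for all $g\in\mathcal G$.

The usual Fekete-point proof is in Appendix B.2.

**Theorem 5.6 (Square-root certificate).** Let the means have mutual distances in $[\Delta,D]$, where $\Delta\ge4\sqrt d\,\sigma$, and let $\Lambda=D/\Delta$. For every $L\ge1$ there is a design with bandwidths $\tau_j=2(t_j-\sigma^2)$ from (13) and at most $Lr$ probes such that all mixtures $p,q$ satisfy

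$$
\mathrm{TV}(p,q)\le K\,\|v_X(p,q)\|_X^{1/2},\qquad K=26\,L^{3/2}m^2(2\Lambda)^d\exp\big(80d^2\Lambda^{1/L}\big). \tag{16}
$$

*Proof.* For each $j$, apply Lemma 5.5 to the span of the fields $f_{t_j}(\cdot,\theta_i,\theta_k)$ with $i<k$. Since $t_j\ge16d\sigma^2$, the factor $\chi$ in (5) exceeds one. By Cauchy–Schwarz,

$$\varepsilon:=\max_j\|F_{t_j}\|_\infty\le N\|v_X(p,q)\|_X\le Lm^2\|v_X(p,q)\|_X. \tag{17}$$

Use Proposition 5.4 with the $J=m$ singletons $\{\theta_i\}$. Since $t_1=\kappa\Delta^2$, inequalities (12) and (14) give

$$\int|h_0-h_{t_1}|\,d\bar\mu=\|\rho_1\|_1\le4m(2\Lambda)^de^{80d^2\kappa}\sqrt\varepsilon.$$

Together with (15), this gives

$$\int|h_0-\lambda|\,d\bar\mu\le13Lm(2\Lambda)^de^{80d^2\kappa}\sqrt\varepsilon.$$

The same bound holds for $|\lambda|$, because $\int h_0\,d\bar\mu=0$. Finally $\mathrm{TV}(p,q)\le\int|h_0|\,d\bar\mu$. Substituting (17) proves (16). ∎

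**Corollary 5.7 (Held-out audit).** Fix the design of Theorem 5.6. Let $p,q$ be any densities for which mixtures $p',q'$ in the class satisfy $\|p-p'\|_1+\|q-q'\|_1\le\varepsilon_R$. Let $\hat v$ be the empirical scaled field from $n$ independent pairs with law $p\otimes q$, and put $e_n=(1+\sqrt{2\log(1/\delta)})/\sqrt n$. With probability at least $1-\delta$,

$$\mathrm{TV}(p,q)\le\frac{\varepsilon_R}2+K\big(\|\hat v\|_X+e_n+\varepsilon_R\big)^{1/2}.$$

*Proof.* The mean of $n$ i.i.d. vectors in a Euclidean unit ball lies within $e_n$ of its expectation with probability at least $1-\delta$ (Andersson and Molén, 2026, Lemma 5.3(b)). Bilinearity gives $\|v_X(p,q)-v_X(p',q')\|_X\le\varepsilon_R$. Apply (16) to $p',q'$ and use the triangle inequality for TV. ∎

## 6 Sharp Rates

### 6.1 Finite Gaussian bases

**Theorem 6.1 (Optimal cost of certification).** The following hold for all $L\ge1$, all $0<\eta\le1/2$, and all $m$ larger than a constant depending only on $d$ and, in (b), on $\alpha$.

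(a) For arbitrary audits,

$$\log\frac1{\varepsilon_\eta^*(m,L)}\asymp_d m^{1/(dL)}+\log\frac m\eta.$$

(b) For power-law certificates,

$$
\log K_\alpha^*(m,L)\asymp_{d,\alpha}
\begin{cases}
m^{1/(dL)}+\log m,&0<\alpha\le1/2,\\
m^{1/d},&1/2<\alpha\le1.
\end{cases}
$$

(c) For the smallest-singular-value certificate, $\log K^*_{\rm amb}(m)\asymp_d m^{2/d}$.

*Proof. Lower bounds.* For any separated basis and design, Theorem 4.3 and Lemma 4.6 supply a pair with $\mathrm{TV}(p,q)\ge1/2$ and

$$\|v_X(p,q)\|_X\le s:=10\min\big\{e^{-m^{1/(dL)}/66},\,m^{-1/2}\big\}.$$

Thus $K_\alpha\ge s^{-\alpha}/2$, which gives the first case of (b). Replacing $q$ by $(1-2\eta)p+2\eta q$ multiplies both the distance and the field by $2\eta$. Hence $\varepsilon_\eta\le2\eta s$, which gives (a). Theorem 4.5 gives $K_\alpha\ge w^{1-2\alpha}/18$, which is the second case of (b).

*Upper bounds.* Take $m$ points of the grid $\Delta\{1,\dots,\lceil m^{1/d}\rceil\}^d$, so that we may use $\Lambda=\sqrt d\,m^{1/d}$. Apply Theorem 5.6 with $\min\{L,m\}$ bandwidths. Since $m^{1/(dm)}\le2$, it gives

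$$\log K_{1/2}=O_d\big(m^{1/(dL)}+\log m\big).$$

We have $\varepsilon_\eta\ge(\eta/K_{1/2})^2$. Also $K_\alpha$ is nondecreasing in $\alpha$, because $\|v_X\|_X\le1$. This proves (a) and the first case of (b). The second case follows from $K_\alpha\le K_1$ and Proposition A.1 on the same grid.

Part (c) is Proposition A.2. ∎

**Corollary 6.2 (Sample size and number of bandwidths).** Fix $d$, $\eta\le1/2$ and a confidence level. Consider audits whose radius at sample size $n$ lies between $1/n$ and a constant multiple of $n^{-1/2}$. For the best basis and $L$-bandwidth design, the least $n$ at which every observation compatible with $p=q$ certifies $\mathrm{TV}<\eta$ satisfies

$$\log n\asymp m^{1/(dL)}+\log m.$$

It is polynomial in $m$ if and only if

$$L\ge\frac{\log m}{d\,(\log\log m+O(1))}.$$

*Proof.* Combine Remark 3.2 with Theorem 6.1(a). The last condition is equivalent to $m^{1/(dL)}=O(\log m)$. ∎

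**Remark 6.3 (What can be gained).** All three radii in Lemma 5.3 of Andersson and Molén are at least $1/n$ in our normalization. By (c), their certificate returns the trivial bound until $n=\exp\Omega(m^{2/d})$. Passing to the feasible margin lowers the best exponent to $m^{1/d}$. By (a), no further refinement at one bandwidth improves this order. Going lower requires both several bandwidths and a nonlinear certificate.

### 6.2 Arbitrary laws on a cube

Let $W_1$ be the Wasserstein distance. Define

$$
\omega_L(\varepsilon)=\inf_{\tau_1,\dots,\tau_L>0}\ \sup\Big\{W_1(p,q):\ \max_j\|v^{\tau_j}_{p,q}\|_\infty\le\varepsilon\Big\},
$$

where $p$ and $q$ range over all Borel probability measures on $[0,1]^d$.

**Theorem 6.4 (One logarithm per bandwidth).** As $\varepsilon\to0$,

$$\omega_L(\varepsilon)\asymp_{d,L}\big(\log(1/\varepsilon)\big)^{-L}.$$

*Proof.* For the lower bound, let $k=\lceil(66\log(10/\varepsilon))^L\rceil$. Apply Theorem 4.3 with $\sigma=0$ to the grid $\{1/k,\dots,1\}^d$. The resulting fields are at most $\varepsilon$. The supports are disjoint, so $W_1(p,q)\ge1/k$.

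For the upper bound, put $D=\sqrt d$, $\kappa=\log(1/\varepsilon)/(80d^2)$, $\Lambda=\kappa^L$ and $\Delta=D/\Lambda$. Take $\varepsilon$ small enough that $\kappa\ge1$, and use $\tau_j=2t_j$ from (13). By (5), the constraint implies $\|F_{t_j}\|_\infty\le\varepsilon$. Proposition 5.4 applies with $J\le(2\Lambda)^d$ small cubes.

Let $g$ be 1-Lipschitz on the unit cube, normalized so that $\int g\,d\bar\mu=0$. Then $|g|\le D$ there. Extend $g$ to a 1-Lipschitz function on $\mathbb R^d$, and clip it between $\pm(D-\operatorname{dist}(\cdot,[0,1]^d))_+$. The result is 1-Lipschitz, is unchanged on the cube, and has $\|g\|_1\le D(3D)^d$. Now

$$
\frac12\int g\,d(p-q)=\int(g-g*\psi_\Delta)\,d\rho_1+\int(g*\psi_{\Delta,t_1})(\varphi_{t_1}*\rho_1)\,dx+\int g\,(h_{t_1}-\lambda)\,d\bar\mu .
$$

The first term is at most $\Delta$, since $\|g-g*\psi_\Delta\|_\infty\le\Delta/2$ and $\|\rho_1\|_1\le2$. By Lemma 5.2, (14) and (15), the other two total at most $11DLJ(2\Lambda)^de^{20d^2\kappa}\sqrt\varepsilon$. Since $e^{20d^2\kappa}=\varepsilon^{-1/4}$, Kantorovich duality gives

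$$W_1(p,q)\le2D\kappa^{-L}+22DL(2\kappa^L)^{2d}\varepsilon^{1/4}.$$

The second term is negligible as $\varepsilon\to0$. ∎

## 7 Limitations and Discussion

In fixed dimension, the reach of a Gaussian drift audit is set by its number of bandwidths, and more probes cannot replace a missing scale. The obstruction belongs to the measurement. For a separated basis, counting samples in the balls $B_i$ of Section 3.1 estimates $\|a-b\|_1$ within a factor two and an additive error $\eta$ from $O(m/\eta^2)$ samples.

Accordingly, Corollary 6.2 applies to audits that use a field estimate and an error ball. It does not restrict procedures that use individual samples or the full covariance of the estimate. The designs are also chosen without prior knowledge of $p$ or $q$.

The upper bounds use nonnegative mixture weights and observe the $L$ fields separately. The lower bounds remain valid for any larger class of coefficients. Our constants make them informative only when $m$ is large relative to $d$, so they say nothing about the experiments of Andersson and Molén with $d=m-1$. The leading constants in the exponents and the joint dependence on $m$ and $d$ remain undetermined.

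## A Linear Certificates

### A.1 The feasible margin

**Proposition A.1 (One-bandwidth linear certificate).** Under the hypotheses of Theorem 5.6, some design with one bandwidth and at most $r$ probes has $K_1\le m^2e^{O_d(\Lambda)}$.

*Proof.* Translate so that $\theta_1=0$. Use the design of Theorem 5.6 with $L=1$, for which $t=D\Delta$. Put $\varepsilon=\|F_t\|_\infty$, $\lambda=h_t(0)$ and $\rho=(h_0-\lambda)\bar\mu$. By (12),

$$\|\rho\|_1\le\Gamma\,\|G_t*\rho\|_\infty,\qquad\Gamma=2(2\Lambda)^de^{80d^2\Lambda}.$$

If $|x|\ge14dD$, every mean is at least $13dD$ from $x$. Using $2\Lambda\le e^\Lambda$,

$$|G_t*\rho(x)|\le e^{-84d^2\Lambda}\|\rho\|_1\le\frac{\|\rho\|_1}{2\Gamma}.$$

On the ball $|x|\le14dD$, we have $e^{-225d^2\Lambda}\le Z_t^2\le1$. Since $G_t*\rho=Z_t(h_t-\lambda)$, integrating (7) from $0$ to $x$ gives

$$|G_t*\rho(x)|\le7d\sqrt\Lambda\,e^{225d^2\Lambda}\varepsilon.$$

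The three displays imply $\|\rho\|_1\le e^{O_d(\Lambda)}\varepsilon$. As in Theorem 5.6, $|\lambda|\le\|\rho\|_1$, so $\mathrm{TV}(p,q)\le2\|\rho\|_1$. Apply (17). ∎

### A.2 The ambient margin

**Proposition A.2 (Best smallest singular value).** There are $c_d,C_d>0$ with the following property for all $m$ large in terms of $d$. Every Gaussian basis and one-bandwidth design have $K_{\rm amb}\ge e^{c_dm^{2/d}}$. Some separated basis and one-bandwidth design have $K_{\rm amb}\le e^{C_dm^{2/d}}$.

*Proof.* By (3) and (5), the field associated with $c\in\mathbb R^r$ is $\chi F_c$, where

$$
F_c(x)=\sum_{i<j}c_{ij}w_{ij}\,e^{-|x-z_{ij}|^2/t},\qquad z_{ij}=\frac{\theta_i+\theta_j}2,\qquad w_{ij}=\frac{\theta_i-\theta_j}{\sqrt t}e^{-|\theta_i-\theta_j|^2/(4t)}.
$$

Note that $|w_{ij}|\le1$.

*Lower bound.* Let $E$ be the largest integer with $d(66E)^d<r$. For large $m$ we have $E\asymp_dm^{2/d}$. Put $R=\sqrt{8Et}$. If two means are more than $R$ apart, the corresponding coordinate vector $c$ has $\|F_c\|_\infty\le2e^{-E}$ by (4).

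Otherwise all midpoints lie within $R$ of $\theta_1$. Requiring $\sum c_{ij}w_{ij}\Pi(z_{ij})=0$ for every polynomial $\Pi$ of degree at most $65E$ imposes fewer than $r$ linear conditions. Choose a unit solution $c$. The entire extension of $y\mapsto e^{-|x-y|^2/t}$ has modulus at most $e^{|\operatorname{Im}y|^2/t}$. By Lemma 4.1 with $\beta=e$, it is within $e^{-E}$ of such a polynomial on the ball of radius $R$ about $\theta_1$. Hence $\|F_c\|_\infty\le\|c\|_1e^{-E}\le me^{-E}$.

In either case $K_{\rm amb}\ge e^E/(2m)$.

*Upper bound.* For an odd prime $P$, the integers $2Pi+(i^2\bmod P)$, $0\le i<P$, have distinct pairwise sums (Erdős and Turán, 1941). By Bertrand's postulate, there are thus $m$ integers in $[0,8m^2)$ with distinct pairwise sums. Let $k=\lceil(8m^2)^{1/d}\rceil$ and $\Delta=4\sqrt d\,\sigma$. Take as means their base-$k$ digit vectors multiplied by $\Delta$.

The midpoints are distinct points of $(\Delta/2)\mathbb Z^d$ and have diameter at most $\sqrt d\,k\Delta$. With $t=k\Delta^2$, every $|w_{ij}|$ is at least $k^{-1/2}e^{-dk/4}$. Also

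$$F_c=(\pi t)^{d/2}\,\varphi_{t/2}*\sum_{i<j}c_{ij}w_{ij}\delta_{z_{ij}}.$$

Applying (12) to each coordinate, with separation $\Delta/2$, gives $|c|\le e^{O_d(k)}\|F_c\|_\infty$. Choose probes by Lemma 5.5. Since $\chi>1$, we obtain $K_{\rm amb}\le r\,e^{O_d(k)}$. ∎

## B Deferred Proofs

### B.1 Band-limited averaging

*Proof of Lemma 5.2.* We use the kernel of Bohman (1960). Set $\Omega=2\pi\sqrt d/R$. Let $b(\xi)=\cos(\pi\xi/\Omega)$ on $[-\Omega/2,\Omega/2]$ and $b=0$ elsewhere. Let $\psi$ be $|\hat b|^2$, normalized to integrate to one.

The density $\psi$ is even, and its Fourier transform is supported in $[-\Omega,\Omega]$. By Plancherel's theorem, its second moment is $\|b'\|_2^2/\|b\|_2^2=\pi^2/\Omega^2$. Thus $\psi_R=\psi^{\otimes d}$ has second moment $R^2/4$.

Bernstein's inequality states that $\|g'\|_1\le\Omega\|g\|_1$ whenever $g\in L^1(\mathbb R)$ has Fourier transform supported in $[-\Omega,\Omega]$ (Boas, 1954, Chapter 11). Therefore the series

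$$\psi^\sharp=\sum_{j\ge0}\frac{(-T/2)^j}{j!}\psi^{(2j)}$$

converges in $L^1$, with $\|\psi^\sharp\|_1\le e^{T\Omega^2/2}$. Its Fourier transform is $e^{T\xi^2/2}\hat\psi(\xi)$. Hence $\psi_{R,T}=(\psi^\sharp)^{\otimes d}$ satisfies $\psi_{R,T}*\varphi_T=\psi_R$, and

$$\|\psi_{R,T}\|_1\le e^{2\pi^2d^2T/R^2}\le e^{20d^2T/R^2}.\qquad∎$$

### B.2 Maximum-volume probes

*Proof of Lemma 5.5.* Let $g_1,\dots,g_s$ be a basis of $\mathcal G$. Choose points $x_\ell$ and unit vectors $u_\ell$ maximizing

$$\big|\det\big(\langle u_\ell,g_k(x_\ell)\rangle\big)_{\ell,k\le s}\big|.$$

The supremum is positive, because the functionals $g\mapsto\langle u,g(x)\rangle$ span the dual of $\mathcal G$. It is attained, because the $g_k$ are continuous and vanish at infinity.

By Cramer's rule and maximality, every such functional with $|u|=1$ is a combination of the $s$ chosen ones with coefficients in $[-1,1]$. Hence $|g(x)|\le\sum_\ell|g(x_\ell)|$ for every $x$ and every $g\in\mathcal G$. ∎
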